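\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}{H.\!\!}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\Lip}{\operatorname{Lip}}

\title[Quadratic Nash error for distributed games]{A sharp quadratic Nash error for distributed games with jumps, idiosyncratic noise and strongly monotone action costs}
\author{Claude}
\date{Autonomous unpublished manuscript}

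\begin{document}

\begin{abstract}
Guo, Li and Zhang reduced the search for approximate open-loop Nash equilibria of distributed games with jumps to a finite-dimensional control problem. Their Nash error $\alpha_0$ is linear in the asymmetry of the costs. We show that noise squares this error. Assume that the action sets are compact and convex, that each control is perturbed by independent Brownian noise of level $s$ (taken no larger than the control bounds), that the costs are $\mu$-strongly monotone in the actions, and that the direct action--action asymmetry depends only on time. We construct a control problem on the original state whose $\varepsilon$-optimal controls have Nash error at most $2\varepsilon+16\alpha_0^2/(\mu s^2)$. No convexity in the state is needed. The bound does not otherwise depend on the number of players, the common noise, the jumps, or the strength of the symmetric interactions.

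The bound is optimal up to a universal constant. For $s\le1$ and $\alpha_0\le\mu$, there are two-player games in this class in which every control profile has Nash error at least $10^{-5}\min\{\alpha_0,\alpha_0^2/(\mu s^2)\}$. For crowd motion games with such noise and strongly convex control costs, the known decay rates are squared. If moreover the kernel is bounded and the non-reciprocal parts of the weights are independent, centered and bounded, a minimizer of the symmetrized potential has Nash error $O(\log N/N)$ with high probability.
\end{abstract}

\maketitle

\section{Introduction}

\subsection*{Motivating example and $\alpha$-potential games}
Suppose that each of $N$ pedestrians steers her own jump diffusion $X_i$ through a drift control $u_i$, and that pedestrian $i$ minimizes
\begin{equation}\label{eq:crowd}
J_i(u)=\E\bigg[\int_0^T\Big(\ell_i(u_{i,t})+\frac1{N-1}\sum_{j\ne i}q_{ij}K(X_{i,t}-X_{j,t})\Big)\dd t+g_i(X_{i,T})\bigg].
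\end{equation}
The even kernel $K$ describes aversion or flocking and is usually not convex. This is a \emph{distributed game}: the players are coupled through their costs and their noises, but nobody controls another player's state. If $q_{ij}=q_{ji}$, the game has a potential, whose minimizers are Nash equilibria (NEs). The $\alpha$-potential framework of \cite{GLMSW,GLZ1} deals with the non-reciprocal case. One looks for a functional that tracks every unilateral change of cost up to an error $\alpha$, and its minimizers are then $\alpha$-NEs.

The main theorem of Guo, Li and Zhang \cite[Theorem 3.1]{GLZ} provides such a functional for distributed games with jumps. It is the cost of a control problem whose state consists of the $N$ positions and $N$ sensitivity processes. Its error $\alpha_0$, recalled in \eqref{eq:alpha0}, is linear in the mixed second derivatives of the differences between the players' costs. For \eqref{eq:crowd} it is bounded by a multiple of
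\begin{equation}\label{eq:zeta}
\zeta_N\coloneqq\frac1{N-1}\max_i\sum_{j\ne i}|q_{ij}-q_{ji}|.
\end{equation}

Several later papers refine this construction. Guo, Wang and Zhang \cite[Theorem 2.1]{GWZ} dispense with the sensitivity processes and allow nonlinear diffusions, with an $\alpha$ that involves the second moments of the states. For decentralized feedback policies, Di, Hu, Wang and Zhang \cite{DHWZ} symmetrize the weights in \eqref{eq:crowd} and obtain $\alpha\le T\|K\|_\infty\zeta_N$. Hu, Wang, Zhang and Di \cite{HWZD} first rescale the objectives, which removes the asymmetry when the weights satisfy a cycle condition. Linear-quadratic games are treated in \cite{PZ,HS}. The Nash errors obtained from $\alpha$-potential functions in these works are of first order in the asymmetry. A better choice of $\alpha$ cannot change this in general, because the smallest possible $\alpha$ can itself be of first order (Remark~\ref{rem:alpha}).

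\subsection*{Approach and results}
We show that in the presence of idiosyncratic noise, the minimizers of a suitable $\alpha$-potential function are much better equilibria than $\alpha$ indicates. We work in the setting of \cite{GLZ} with compact action sets and add three conditions, stated in (H.\ref{H2}). Each control is perturbed by Brownian noise of level $s$, the costs are $\mu$-strongly monotone in the actions, and the direct action--action asymmetry depends only on time. For \eqref{eq:crowd}, the last two conditions just say that each $\ell_i$ is $\mu$-strongly convex. Let $\Gap(u)$ be the largest gain from a unilateral open-loop deviation from $u$.

\begin{itemize}
\item Under these conditions, with $s$ no larger than the control bounds, we give a control problem $\Phi$ on the original state such that every profile $u$ satisfies
\begin{equation}\label{eq:intro}
\Gap(u)\le 2\big(\Phi(u)-\inf\Phi\big)+\frac{16\,\alpha_0^2}{\mu s^2}
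\end{equation}
(Theorem~\ref{thm:main}). The costs may be nonconvex in the state, and their symmetric part may be arbitrarily large. The same $\Phi$ also satisfies the linear bound, with $\frac4\pi\alpha_0$ in place of $\alpha_0$. If the noise is uniformly elliptic and the control coefficients are bounded, $\Phi$ has a unique minimizer, given by a Lipschitz feedback (Proposition~\ref{prop:feedback}).

\item No method can do better in this class. For $s\le1$ and $\alpha_0\le\mu$, we construct two-player games in which \emph{every} profile has gap at least $10^{-5}\min\{\alpha_0,\alpha_0^2/(\mu s^2)\}$ (Theorem~\ref{thm:lower}).

\item For the game \eqref{eq:crowd} with the same noise condition, strongly convex $\ell_i$ and a bounded measurable kernel, the symmetrized potential gives Nash error $O(\zeta_N^2)$. If the antisymmetric parts of the weights are independent, centered and bounded, a minimizer has error $O(\log N/N)$ with high probability, although $\zeta_N$ may be of order one (Theorem~\ref{thm:crowd}).
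\end{itemize}

A first-order perturbation of a strongly convex problem causes a second-order loss; this is a standard fact of perturbation theory \cite{BS}. Our functional $\Phi$ is not convex in the control. It is, however, strongly convex in the \emph{law} of the controlled process, with respect to relative entropy. We write the effect of a deviation on $J_i-\Phi$ as the change in the expectation of a small functional, and we control that change by entropy. No stability estimate for the trajectories is used. This is why neither $N$ nor the symmetric interactions enter \eqref{eq:intro}.

Several ingredients are known. The link between drift energy and relative entropy is classical \cite{BD,Lehec}, and convexity of control costs in the law of a diffusion is studied in \cite{BCRW}. We use the innovation argument of filtering theory \cite{LS}. Lemma~\ref{lem:pd} is a continuous-time form of the performance difference identity \cite{KL}. Regularization is used for learning in potential and $\alpha$-potential games in \cite{CCC,CZ}; here no regularizer is added, and the equilibria are those of the original game. Mean-field methods also give approximate equilibria of non-exchangeable games as $N\to\infty$ (see, e.g., \cite{Djete}), whereas \eqref{eq:intro} holds for every $N$ and for interactions of any strength.

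\subsection*{Notation}
We write $[N]=\{1,\dots,N\}$, and $|\cdot|$ for the Euclidean norm of a vector or a matrix. For a matrix-valued function, $\|\cdot\|_\infty$ is the supremum of the spectral norm. For a process $Y$, $\|Y\|_{\cH^2}^2=\E\int_0^T|Y_t|^2\dd t$. The stochastic exponential is denoted by $\mathcal E$ and relative entropy by $\KL(\cdot|\cdot)$. We use three standard properties of relative entropy \cite{DE}. It does not increase under measurable maps, it is weakly lower semicontinuous, and $\E_{P'}S-\KL(P'|P)\le\log\E_P\exp(S)$ for bounded measurable $S$.

\section{Distributed Games and Their Nash Gap}

\subsection{The model}
Let $N\ge2$. A complete probability space carries a square integrable $\R^{dN}$-valued random variable $\xi$, a Brownian motion $W$, and Poisson random measures $\eta_1,\dots,\eta_m$, all independent. The compensator of $\eta_j$ is $\nu_j(\mathrm dz)\dd t$, where $\int\min(1,|z|^2)\nu_j(\mathrm dz)<\infty$, and $\tilde\eta_j$ is the compensated measure. Let $\mathbb F=(\mathcal F_t)$ be the augmented filtration that they generate.

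Player $i$ chooses $u_i$ in the set $\cA_i$ of $\mathbb F$-progressive processes with values in $A_i\subset\R^k$. Put $A=\prod_iA_i$ and $\cA=\prod_i\cA_i$. The joint state $X^u=(X^u_i)_{i\in[N]}$, with $X^u_i$ valued in $\R^d$, is
\begin{equation}\label{eq:state}
X^u_t=\xi+\int_0^tb(r)u_r\dd r+M_t,\qquad
M_t=\int_0^t\sigma(r)\dd W_r+\sum_{j=1}^m\int_0^t\!\!\int\gamma_j(r,z)\,\tilde\eta_j(\mathrm dr,\mathrm dz),
\end{equation}
where $b=\operatorname{diag}(b_1,\dots,b_N)$ and $b_i(t)\in\R^{d\times k}$. Player $i$ minimizes
\[
J_i(u)=\E\bigg[\int_0^Tf_i(t,X^u_t,u_t)\dd t+g_i(X^u_T)\bigg].
\]
All coefficients are deterministic and Borel. The following is the standing hypothesis of \cite{GLZ}, with compact action sets.

\begin{assumption}\label{H1}
\begin{enumerate}[(1)]
\item Each $A_i$ is compact and convex and contains $0$. The functions $b$ and $\sigma$ are square integrable, and $|\gamma_j(t,z)|\le C\min(1,|z|)$ for a constant $C$.
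\item The functions $f_i(t,\cdot,\cdot)$ and $g_i$ are $C^2$ with uniformly bounded second derivatives, and $f_i(t,0,0)$ and $\partial_{(x,a)}f_i(t,0,0)$ are bounded in $t$.
\end{enumerate}
\end{assumption}

Put $R_i=\max_{a\in A_i}|a|$, $U_i=\sup_{u_i\in\cA_i}\|u_i\|_{\cH^2}=\sqrt T R_i$ and $B_i=\|b_i\|_{L^2(0,T)}$.

\subsection{NEs and the linear bound}
The Nash gap of $u\in\cA$ is
\[
\Gap(u)=\max_{i\in[N]}\sup_{u_i'\in\cA_i}\big(J_i(u)-J_i(u_i',u_{-i})\big).
\]
Thus $u$ is an $\varepsilon$-NE exactly when $\Gap(u)\le\varepsilon$. A functional $\Phi:\cA\to\R$ is an \emph{$\alpha$-potential function} if, for each $i$, $J_i-\Phi$ changes by at most $\alpha$ when only $u_i$ changes. In that case
\begin{equation}\label{eq:linear}
\Gap(u)\le\Phi(u)-\inf_\cA\Phi+\alpha .
\end{equation}
For $i\ne j$, define
\begin{align*}
c^{xx}_{ij}&=\|\partial^2_{x_ix_j}(f_i-f_j)\|_\infty,&
c^{xa}_{ij}&=\|\partial^2_{x_ia_j}(f_i-f_j)\|_\infty,\\
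c^{aa}_{ij}&=\|\partial^2_{a_ia_j}(f_i-f_j)\|_\infty,&
c^{g}_{ij}&=\|\partial^2_{x_ix_j}(g_i-g_j)\|_\infty .
\end{align*}
Under (H.\ref{H1}), \cite[Theorem 3.1]{GLZ} gives a control problem with state space $\R^{2dN}$ whose cost is an $\alpha_0$-potential function, where
\begin{equation}\label{eq:alpha0}
\alpha_0\coloneqq\max_i\sum_{j\ne i}U_iU_j\Big(TB_iB_jc^{xx}_{ij}+\sqrt TB_ic^{xa}_{ij}+\sqrt TB_jc^{xa}_{ji}+c^{aa}_{ij}+B_iB_jc^g_{ij}\Big).
\end{equation}
We use this constant as our measure of asymmetry. The quadratic bound needs the following additional conditions.

\begin{assumption}\label{H2}
There are constants $s,\mu>0$ such that:
\begin{enumerate}[(1)]
\item $\sigma(t)\sigma(t)^\top\succeq s^2\,b(t)b(t)^\top$ for all $t$;
\item $\sum_i(a_i-a_i')\cdot\big(\partial_{a_i}f_i(t,x,a)-\partial_{a_i}f_i(t,x,a')\big)\ge\mu|a-a'|^2$ for all $t$, $x$ and $a,a'\in A$;
\item the matrices $C_{ij}(t)\coloneqq\partial^2_{a_ia_j}(f_i-f_j)(t,x,a)$ do not depend on $(x,a)$.
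\end{enumerate}
\end{assumption}

\begin{remark}
Condition (1) holds if $u_i$ enters the dynamics through $b_i(t)(u_{i,t}\dd t+s_i\dd W^i_t)$, with independent Brownian motions $W^i$ and $s_i\ge s$. Any further independent Brownian noise and any jumps, common or not, may be added. Ellipticity is not required. For example, the kinetic model of \cite[Remark 2.2]{GLZ} is covered when each velocity has its own nondegenerate noise. Condition (1) remains true when $s$ is decreased.

If $f_i$ depends on $a$ only through $a_i$, then (3) is automatic, and (2) says that $f_i$ is $\mu$-strongly convex in $a_i$. None of the conditions asks for convexity or monotonicity in $x$.
\end{remark}

\section{An $\alpha$-Potential Function on the Original State}\label{sec:potential}

The entropy argument of Section~\ref{sec:quadratic} requires a control problem in which noise acts along every controlled direction. This excludes the noiseless sensitivity processes of \cite{GLZ}. The potential of \cite{GWZ} has no such processes, but its error bound grows with the moments of $\xi$ and $M$. We therefore build a potential from the costs of the uncontrolled system. For $t\le r$, let $P_{t,r}\varphi(x)=\E\varphi(x+M_r-M_t)$.

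\begin{lemma}\label{lem:pd}
Suppose (H.\ref{H1})(1) holds, and let $\varphi\in C^1(\R^{dN})$ have a gradient of at most linear growth. For all $u\in\cA$ and $r\in[0,T]$,
\[
\E\varphi(X^u_r)=\E P_{0,r}\varphi(\xi)+\E\int_0^rb(t)u_t\cdot\nabla P_{t,r}\varphi(X^u_t)\dd t .
\]
\end{lemma}

\begin{proof}
The path $t\mapsto X^u_t+M_r-M_t$ is absolutely continuous on $[0,r]$, with derivative $b(t)u_t$. Hence
\[
\varphi(X^u_r)-\varphi(\xi+M_r)=\int_0^rb(t)u_t\cdot\nabla\varphi(X^u_t+M_r-M_t)\dd t .
\]
Take expectations, using that $M_r-M_t$ is square integrable and independent of $\mathcal F_t$.
\end{proof}

Define
\begin{align*}
V_i(t,x)&=P_{t,T}g_i(x)+\int_t^TP_{t,r}[f_i(r,\cdot,0)](x)\dd r,\\
H_i(t,x,a)&=f_i(t,x,a)-f_i(t,x,0)+b(t)a\cdot\nabla V_i(t,x).
\end{align*}
The functions $V_i$ are plain expectations and involve no optimization. Our control problem is to minimize
\begin{equation}\label{eq:Phi}
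\Phi(u)=\E\int_0^TF(t,X^u_t,u_t)\dd t,\qquad
F(t,x,a)=\sum_{j=1}^N\int_0^1a_j\cdot\partial_{a_j}H_j(t,x,ra)\dd r .
\end{equation}
Note that $|F(t,x,a)|\le C(1+|b(t)|)(1+|x|)$ for $a\in A$. For $i\neq j$, put
\[
\kappa_{ij}(t)=c^{xa}_{ij}+|b_j(t)|\,(c^g_{ij}+Tc^{xx}_{ij}),\qquad
L_{ij}=\|\kappa_{ij}\|_{L^2(0,T)} .
\]
Since $L_{ij}\le\sqrt Tc^{xa}_{ij}+B_j(c^g_{ij}+Tc^{xx}_{ij})$, we have for every $i$
\begin{equation}\label{eq:row}
\sum_{j\ne i}U_iU_j\big(B_iL_{ij}+c^{aa}_{ij}\big)\le\alpha_0 .
\end{equation}

\begin{prop}\label{prop:potential}
Suppose (H.\ref{H1}) holds, and let $D_i=H_i-F$. For all $u\in\cA$,
\begin{equation}\label{eq:difference}
J_i(u)-\Phi(u)=\E V_i(0,\xi)+\E\int_0^TD_i(t,X^u_t,u_t)\dd t .
\end{equation}
If $(x,a)$ and $(x',a')$ differ only in the components of player $i$, then
\begin{equation}\label{eq:Di}
|D_i(t,x,a)-D_i(t,x',a')|\le\sum_{j\ne i}|a_j|\Big(\kappa_{ij}(t)|x_i-x_i'|+\tfrac12c^{aa}_{ij}|a_i-a_i'|\Big).
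\end{equation}
Consequently $\Phi$ is a $\frac4\pi\alpha_0$-potential function, and an $\alpha_0$-potential function if $b$ is constant.
\end{prop}

\begin{proof}
Apply Lemma~\ref{lem:pd} to $g_i$ and to each $f_i(r,\cdot,0)$. Fubini's theorem gives $J_i(u)=\E V_i(0,\xi)+\E\int_0^TH_i(t,X^u_t,u_t)\dd t$, which is \eqref{eq:difference}. Since $H_i(t,x,0)=0$,
\[
D_i(t,x,a)=\sum_{j\ne i}\int_0^1a_j\cdot\partial_{a_j}(H_i-H_j)(t,x,ra)\dd r .
\]
Here $\partial_{a_j}(H_i-H_j)=\partial_{a_j}(f_i-f_j)+b_j^\top\partial_{x_j}(V_i-V_j)$. Differentiation commutes with $P_{t,r}$, so $\|\partial^2_{x_ix_j}(V_i-V_j)\|_\infty\le c^g_{ij}+Tc^{xx}_{ij}$. Thus $\partial_{a_j}(H_i-H_j)$ is $\kappa_{ij}(t)$-Lipschitz in $x_i$ and $c^{aa}_{ij}$-Lipschitz in $a_i$. This proves \eqref{eq:Di}.

A deviation of player $i$ moves $u_{i,t}$ by at most $2R_i$ and $X_{i,t}$ by at most $2R_i\int_0^t|b_i|$. It leaves the other components unchanged. Hence $J_i-\Phi$ changes by at most
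\[
\sum_{j\ne i}R_iR_j\bigg(2\int_0^T\kappa_{ij}(t)\int_0^t|b_i(r)|\dd r\dd t+Tc^{aa}_{ij}\bigg).
\]
The integration operator on $L^2(0,T)$ has norm $2T/\pi$, so the first term in the bracket is at most $\frac4\pi TB_iL_{ij}$. It equals $TB_iL_{ij}$ if $b$ is constant. We conclude by \eqref{eq:row}.
\end{proof}

The function $D_i$ need not be small, but the part of it that player $i$ can influence is small. The next lemma isolates that part.

\begin{lemma}\label{lem:residual}
Suppose (H.\ref{H1}) and (H.\ref{H2})(2)--(3) hold. Then $F(t,x,\cdot)$ is $\mu$-strongly convex on $A$. Fix $i$, and for $\bar x_i\in\R^d$ put
\[
e_i(t,x,\bar x_i,a)=D_i(t,x,a)-D_i\big(t,(\bar x_i,x_{-i}),(0,a_{-i})\big).
\]
For $a\in A$ we have $|e_i|\le\sum_{j\ne i}R_j\Theta_j$, and $|\partial_{a_j}e_i|\le\Theta_j$ for all $j\in[N]$, where
\[
\Theta_j=\kappa_{ij}(t)|x_i-\bar x_i|+\tfrac12c^{aa}_{ij}R_i\quad(j\ne i),\qquad
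\Theta_i=\tfrac12\sum_{j\ne i}c^{aa}_{ij}R_j .
\]
\end{lemma}

\begin{proof}
We suppress $(t,x)$. Since $\partial^2_{a_la_j}H_j=\partial^2_{a_la_j}H_l-C_{lj}$, differentiating \eqref{eq:Phi} gives
\begin{equation}\label{eq:gradF}
\partial_{a_l}F(a)=\int_0^1\bigg(\frac{\mathrm d}{\mathrm dr}\big[r\,\partial_{a_l}H_l(ra)\big]-r\sum_jC_{lj}a_j\bigg)\dd r
=\partial_{a_l}H_l(a)-\frac12\sum_jC_{lj}a_j .
\end{equation}
The block matrix $(C_{lj})$ is antisymmetric, and $\partial_{a_l}H_l-\partial_{a_l}f_l$ does not depend on $a$. By (H.\ref{H2})(2), $\nabla_aF$ is therefore $\mu$-strongly monotone on $A$, which proves the first claim.

The bound on $|e_i|$ follows from \eqref{eq:Di}. By \eqref{eq:gradF},
\[
\partial_{a_l}D_i=\partial_{a_l}(H_i-H_l)+\frac12\sum_jC_{lj}a_j .
\]
For $l\ne i$, this function is $\kappa_{il}(t)$-Lipschitz in $x_i$, and its Jacobian in $a_i$ is $-\frac12C_{li}$. This gives $|\partial_{a_l}e_i|\le\Theta_l$. Finally, $\partial_{a_i}e_i=\frac12\sum_{j\neq i}C_{ij}a_j$ has norm at most $\Theta_i$.
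\end{proof}

\section{Quadratic Nash Error of the Optimal Controls}\label{sec:quadratic}

\subsection{Strong convexity in law}\label{sec:law}
In this subsection we assume only (H.\ref{H1})(1) and (H.\ref{H2})(1), and we consider a general control problem
\begin{equation}\label{eq:Psi}
\Psi(u)=\E\bigg[\int_0^T\mathsf F(t,X^u_t,u_t)\dd t+\mathsf G(X^u_T)\bigg],\qquad
\Gamma(u)=\Psi(u)-\inf_\cA\Psi .
\end{equation}
Here $\mathsf F$ and $\mathsf G$ are Borel, and $\mathsf F(t,x,\cdot)$ is continuous and $\mu$-strongly convex on $A$. We assume $|\mathsf F(t,x,a)|\le\Lambda(t)(1+|x|^2)$ with $\Lambda\in L^1(0,T)$, and $|\mathsf G(x)|\le C(1+|x|^2)$.

We first separate the noise that acts along the controls from the rest. Take the product of the probability space with one that carries a $kN$-dimensional Brownian motion $W'$ and an independent uniform variable $\chi$ on $[0,1]$. Let $\mathbb G=(\mathcal G_t)$ be the augmented filtration generated by $\mathbb F$, $W'$ and $\chi$. The definitions of $X^u$ and $\Psi(u)$ extend to $A$-valued $\mathbb G$-progressive controls, and these satisfy
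\begin{equation}\label{eq:freeze}
\Psi(u)\ge\inf_\cA\Psi .
\end{equation}
Indeed, take a version of $u$ that is progressive for the product filtration. Freezing $(W',\chi)$ gives an element of $\cA$, and Fubini's theorem applies.

Let $\Sigma=\sigma\sigma^\top$, with Moore--Penrose inverse $\Sigma^+$. By (H.\ref{H2})(1), $\Sigma\Sigma^+b=b$ and $s^2b^\top\Sigma^+b\preceq I$. Define
\[
\hat W_t=\int_0^ts\,b^\top\Sigma^+\sigma\dd W+\int_0^t\big(I-s^2b^\top\Sigma^+b\big)^{1/2}\dd W',\qquad
\bar X_t=\xi+M_t-s\int_0^tb\dd\hat W .
\]
Then $\hat W$ is a $\mathbb G$-Brownian motion. The process $\int\sigma\dd W-s\int b\dd\hat W$ is jointly Gaussian with $\hat W$, and their covariation rate is $s\Sigma\Sigma^+b-sb=0$. Consequently, for each $t$,
\begin{equation}\label{eq:indep}
\mathcal G_t,\quad(\hat W_r-\hat W_t)_{r\ge t},\quad(\bar X_r-\bar X_t)_{r\ge t}\quad\text{are independent.}
\end{equation}
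In particular, $\hat W$ remains a Brownian motion in the filtration $\bar{\mathbb G}$ obtained by adding the whole path of $\bar X$ to $\mathcal G_0$.

For an $A$-valued $\mathbb G$-progressive control $u$, put
\[
Z^u_t=\hat W_t+\frac1s\int_0^tu_r\dd r,\qquad\text{so that}\qquad X^u_t=\bar X_t+s\int_0^tb\dd Z^u .
\]
Let $P^u$ be the law of $O^u\coloneqq(\bar X,Z^u,X^u)$ on the Skorokhod space $\mathbb D$, whose points we write as $o=(\bar x,z,x)$.

A \emph{path feedback} is a Borel map $\psi:[0,T]\times\mathbb D\to A$ with $\psi(t,o)=\psi(t,o_{\cdot\wedge t})$. Let $Q^\psi$ be the law of $O^0$ under the probability with density
\[
L^\psi=\mathcal E\Big(s^{-1}\int\psi(t,O^0)\cdot\mathrm d\hat W_t\Big)_T .
\]
We use the following form of weak uniqueness.

\begin{enumerate}[(U)]
\item Let $\PP'$ be equivalent to $\PP$ and give $\bar X$ the same law. Let $O^u$ be adapted to a filtration in which $\bar X$ is known at time $0$. If $Z^u-s^{-1}\int\psi(t,O^u)\dd t$ is a $\PP'$-Brownian motion in that filtration, then $O^u$ has law $Q^\psi$ under $\PP'$.
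\end{enumerate}

To check (U), remove the bounded drift of $Z^u$ by Girsanov's theorem. Under the new measure, $Z^u$ is a Brownian motion independent of $\bar X$, and the law of $\bar X$ is unchanged. So $O^u$ has law $P^0$. The density of $\PP'$ with respect to the new measure is $\mathcal E(s^{-1}\int\psi(t,O^u)\cdot\mathrm dZ^u_t)_T$, which gives the claim.

\begin{lemma}\label{lem:weak}
Let $\psi$ be a path feedback.
\begin{enumerate}[(a)]
\item The cost $\Psi^w(\psi)\coloneqq\E_{Q^\psi}\big[\int_0^T\mathsf F(t,x_t,\psi(t,o))\dd t+\mathsf G(x_T)\big]$ is at least $\inf_\cA\Psi$.
\item For $u\in\cA$, put $\delta_\psi(u)=\|u-\psi(\cdot,O^u)\|_{\cH^2}$. Then $\KL(P^u|Q^\psi)\le\delta_\psi(u)^2/(2s^2)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Divide $[0,T]$ into $n$ equal intervals. Let $\psi^n(\cdot,o)$ be $0$ on the first interval. On each later interval, let it be the average of $\psi(\cdot,o)$ over the preceding one. Then $\psi^n$ is a path feedback, and $\psi^n(\cdot,o)\to\psi(\cdot,o)$ in $L^2(0,T)$ for every $o$. The equation $u_t=\psi^n(t,O^u)$ can be solved interval by interval. Its solution is $\mathbb G$-progressive and satisfies $P^u=Q^{\psi^n}$ by (U). Hence $\Psi^w(\psi^n)=\Psi(u)\ge\inf_\cA\Psi$ by \eqref{eq:freeze}.

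The random variables
\[
L^{\psi^n}\bigg(\int_0^T\mathsf F\big(t,X^0_t,\psi^n(t,O^0)\big)\dd t+\mathsf G(X^0_T)\bigg)
\]
converge in probability to the same expression with $\psi$. Their absolute values are at most
\[
C\big(1+\sup_t|\bar X_t|^2\big)\,Y_n,\qquad Y_n=L^{\psi^n}\Big(1+\sup_t\Big|\int_0^tb\dd\hat W\Big|^2\Big).
\]
The first factor is integrable. Since $A$ is bounded and $\hat W$ is a $\bar{\mathbb G}$-Brownian motion, $\E[Y_n^2\mid\bar X]$ is bounded by a constant independent of $n$. The sequence is therefore uniformly integrable, and $\Psi^w(\psi^n)\to\Psi^w(\psi)$.

(b) Let $\PP'$ have density $\mathcal E\big(-s^{-1}\int(u_t-\psi(t,O^u))\cdot\mathrm d\hat W_t\big)_T$. By Girsanov's theorem in $\bar{\mathbb G}$ and by (U), $O^u$ has law $Q^\psi$ under $\PP'$. Thus $\KL(P^u|Q^\psi)\le\KL(\PP|\PP')=\delta_\psi(u)^2/(2s^2)$.
\end{proof}

The next proposition says that two nearly optimal controls are both close to a single path feedback, even if their trajectories are far apart.

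\begin{prop}\label{prop:convex}
For $u,u'\in\cA$ and $\lambda\in(0,1)$, there is a path feedback $\psi$ with $Q^\psi=(1-\lambda)P^u+\lambda P^{u'}$ and
\begin{equation}\label{eq:convex}
(1-\lambda)\,\delta_\psi(u)^2+\lambda\,\delta_\psi(u')^2\le\frac2\mu\big((1-\lambda)\Gamma(u)+\lambda\Gamma(u')\big).
\end{equation}
If $u$ minimizes $\Psi$, then $\Gamma(u')\ge\mu s^2\KL(P^{u'}|P^u)$.
\end{prop}

\begin{proof}
Let $v=u'$ on $\{\chi\le\lambda\}$ and $v=u$ otherwise. Then $P^v=(1-\lambda)P^u+\lambda P^{u'}$ and $\Psi(v)=(1-\lambda)\Psi(u)+\lambda\Psi(u')$. Take the conditional expectation of $v$ given $(t,O^v_{\cdot\wedge t})$ under $\mathrm dt\otimes\PP$. As $A$ is closed and convex, this gives a path feedback with
\[
\psi(t,O^v)=\E[v_t\mid O^v_{\cdot\wedge t}]\qquad\text{for almost every }t .
\]
Let $\mathcal K_t$ be generated by $O^v_{\cdot\wedge t}$ and the whole path of $\bar X$. By \eqref{eq:indep}, we also have $\psi(t,O^v)=\E[v_t\mid\mathcal K_t]$. Hence
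\[
Z^v_t-\frac1s\int_0^t\psi(r,O^v)\dd r=\hat W_t+\frac1s\int_0^t\big(v_r-\psi(r,O^v)\big)\dd r
\]
is a continuous $(\mathcal K_t)$-martingale with quadratic variation $tI$. It is a Brownian motion by L\'evy's theorem, so (U) gives $P^v=Q^\psi$.

Since $X^v_t$ is a component of $O^v_t$, the conditional Jensen inequality for the convex function $\mathsf F(t,X^v_t,\cdot)-\frac\mu2|\cdot|^2$ yields
\[
\Psi(v)\ge\Psi^w(\psi)+\frac\mu2\|v-\psi(\cdot,O^v)\|_{\cH^2}^2 .
\]
The squared norm equals the left-hand side of \eqref{eq:convex}. Lemma~\ref{lem:weak}(a) now gives \eqref{eq:convex}.

If $\Gamma(u)=0$, then \eqref{eq:convex} and Lemma~\ref{lem:weak}(b) give $\mu s^2\KL\big(P^{u'}\,\big|\,(1-\lambda)P^u+\lambda P^{u'}\big)\le\Gamma(u')$. Let $\lambda\downarrow0$ and use lower semicontinuity.
\end{proof}

\begin{prop}\label{prop:square}
Let $u,u'\in\cA$, and let $e:[0,T]\times\mathbb D\times A\to\R$ be Borel and Lipschitz in $a$. Suppose that for both $v=u$ and $v=u'$,
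\[
\Big\|\int_0^T\sup_{a\in A}|e(t,O^v,a)|\dd t\Big\|_{L^2(\PP)}\le\rho_0,\qquad
\big\|\Lip_a e(\cdot,O^v,\cdot)\big\|_{\cH^2}\le\rho_1 .
\]
Then $\mathcal R(v)\coloneqq\E\int_0^Te(t,O^v,v_t)\dd t$ satisfies
\[
|\mathcal R(u)-\mathcal R(u')|\le\Gamma(u)+\Gamma(u')+\frac{(\rho_0+s\rho_1)^2}{\mu s^2}.
\]
\end{prop}

\begin{proof}
Take $\psi$ from Proposition~\ref{prop:convex} with $\lambda=\frac12$. Write $Q=Q^\psi$, $\delta=\delta_\psi(u)$, $\delta'=\delta_\psi(u')$ and $\bar\Gamma=\Gamma(u)+\Gamma(u')$. Then $\delta^2+\delta'^2\le2\bar\Gamma/\mu$. Put $\Xi(o)=\int_0^Te(t,o,\psi(t,o))\dd t$. By the Cauchy--Schwarz inequality,
\[
|\mathcal R(u)-\E_{P^u}\Xi|+|\mathcal R(u')-\E_{P^{u'}}\Xi|\le\rho_1(\delta+\delta')\le2\rho_1\sqrt{\bar\Gamma/\mu}.
\]
The densities of $P^u$ and $P^{u'}$ with respect to $Q$ have the form $1+y$ and $1-y$, with $|y|\le1$. Since $y^2\le(1+y)\log(1+y)+(1-y)\log(1-y)$, Lemma~\ref{lem:weak}(b) gives
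\[
\E_Qy^2\le\KL(P^u|Q)+\KL(P^{u'}|Q)\le\frac{\delta^2+\delta'^2}{2s^2}\le\frac{\bar\Gamma}{\mu s^2}.
\]
Also $\E_Q\Xi^2\le\rho_0^2$. Therefore
\[
|\E_{P^u}\Xi-\E_{P^{u'}}\Xi|=2\,|\E_Q[y\,\Xi]|\le\frac{2\rho_0}s\sqrt{\bar\Gamma/\mu}.
\]
Together these bounds give $|\mathcal R(u)-\mathcal R(u')|\le2(\rho_0/s+\rho_1)\sqrt{\bar\Gamma/\mu}$. The claim follows from the inequality between the geometric and arithmetic means.
\end{proof}

\subsection{The main theorem}

\begin{theorem}\label{thm:main}
Suppose (H.\ref{H1}) and (H.\ref{H2}) hold with $s\le\min_iU_i$. Let $\Phi$ be the control problem \eqref{eq:Phi} on $\R^{dN}$, and let $\alpha_0$ be given by \eqref{eq:alpha0}. If $u\in\cA$ satisfies $\Phi(u)\le\inf_\cA\Phi+\varepsilon$, then
\[
\Gap(u)\le\min\bigg\{\varepsilon+\frac4\pi\,\alpha_0,\ \ 2\varepsilon+\frac{16\,\alpha_0^2}{\mu s^2}\bigg\}.
\]
If $b$ is constant, the factor $4/\pi$ can be replaced by $1$.
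\end{theorem}

\begin{proof}
The linear bound follows from Proposition~\ref{prop:potential} and \eqref{eq:linear}. For the quadratic bound, Lemma~\ref{lem:residual} allows us to apply Section~\ref{sec:law} with $\Psi=\Phi$.

Fix $i$ and $u'=(u_i',u_{-i})$, and put $e(t,o,a)=e_i(t,x_t,\bar x_{i,t},a)$. The process $\bar X$ does not depend on the control, and $X^u_{-i}=X^{u'}_{-i}$. The term subtracted in the definition of $e_i$ is therefore the same process under $u$ and under $u'$. By \eqref{eq:difference},
\begin{equation}\label{eq:regret}
J_i(u)-J_i(u')=\Gamma(u)-\Gamma(u')+\mathcal R(u)-\mathcal R(u').
\end{equation}
For every $v\in\cA$,
\[
X^v_{i,t}-\bar X_{i,t}=\int_0^tb_iv_i\dd r+s\int_0^tb_i\dd\hat W_i,
\qquad\text{so}\qquad
\|X^v_{i,t}-\bar X_{i,t}\|_{L^2(\PP)}\le B_i(U_i+s)\le2B_iU_i .
\]
Evaluated along $O^v$, the quantities $\Theta_j$ of Lemma~\ref{lem:residual} thus satisfy
\[
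\|\Theta_j\|_{\cH^2}\le U_i\big(2B_iL_{ij}+\tfrac12c^{aa}_{ij}\big)\quad(j\ne i),\qquad
\|\Theta_i\|_{\cH^2}=\tfrac12\sum_{j\ne i}c^{aa}_{ij}U_j .
\]
By \eqref{eq:row}, $\sum_{j=1}^NU_j\|\Theta_j\|_{\cH^2}\le2\alpha_0$. Since $\sqrt TR_j=U_j\ge s$, it follows that
\[
\Big\|\int_0^T\sup_a|e|\dd t\Big\|_{L^2(\PP)}\le\sum_{j\ne i}U_j\|\Theta_j\|_{\cH^2}\le2\alpha_0,\qquad
s\,\|\Lip_ae\|_{\cH^2}\le s\sum_{j=1}^N\|\Theta_j\|_{\cH^2}\le2\alpha_0 .
\]
Proposition~\ref{prop:square} applies with $\rho_0=s\rho_1=2\alpha_0$. Inserting it in \eqref{eq:regret}, the terms $\Gamma(u')$ cancel, and
\[
J_i(u)-J_i(u')\le2\Gamma(u)+\frac{16\alpha_0^2}{\mu s^2}.\qedhere
\]
\end{proof}

The theorem does not require $\Phi$ to have a minimizer, so it applies to the output of any numerical method with a known optimization error. As $\varepsilon\downarrow0$, the quadratic bound is smaller than $\alpha_0$ whenever $0<\alpha_0<\mu s^2/16$.

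\subsection{Optimal feedback}
The verification theorem \cite[Theorem 4.1]{GLZ} assumes a classical solution of a degenerate Bellman equation. For $\Phi$, ellipticity is enough to construct the optimal control.

\begin{prop}\label{prop:feedback}
Suppose (H.\ref{H1}) and (H.\ref{H2})(2)--(3) hold, $b$ is bounded, and $\sigma\sigma^\top$ is uniformly positive definite. Then $\Phi$ has a unique minimizer $u^*\in\cA$. It has the form $u^*_t=\phi(t,X^{u^*}_t)$, where $\phi$ is Lipschitz in $x$ uniformly in $t$.
\end{prop}

\begin{proof}
By \eqref{eq:Phi} and \eqref{eq:gradF}, $F$ and $\nabla_aF$ are Lipschitz in $x$, uniformly in $t$ and $a\in A$. By strong convexity, the function $h(t,x,p)=\min_{a\in A}\{F(t,x,a)+p\cdot b(t)a\}$ and its minimizer $\hat a(t,x,p)$ are uniformly Lipschitz in $(x,p)$. The law of $M_r-M_t$ has a Gaussian convolution factor with covariance $c(r-t)I$ for some fixed $c>0$. Hence
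\begin{equation}\label{eq:smooth}
\|\nabla P_{t,r}\varphi\|_\infty\le\min\Big\{\Lip\varphi,\frac{C\|\varphi\|_\infty}{\sqrt{r-t}}\Big\},\qquad
\Lip(\nabla P_{t,r}\varphi)\le\frac{C\Lip\varphi}{\sqrt{r-t}} .
\end{equation}
Consider the bounded Borel maps $p:[0,T]\times\R^{dN}\to\R^{dN}$ with $\Lip p(t,\cdot)\le\exp(\beta(T-t))$. They form a complete metric space for the norm $\sup_t\exp(-\beta(T-t))\|p(t,\cdot)\|_\infty$. Define
\[
(\mathcal Tp)(t,x)=\int_t^T\nabla P_{t,r}\big[h(r,\cdot,p(r,\cdot))\big](x)\dd r .
\]
By \eqref{eq:smooth} and $\int_0^\infty r^{-1/2}\exp(-\beta r)\dd r=\sqrt{\pi/\beta}$, for large $\beta$ the map $\mathcal T$ preserves this space and is a contraction. Let $p$ be its fixed point and put $\phi(t,x)=\hat a(t,x,p(t,x))$.

By mollification and \eqref{eq:smooth}, Lemma~\ref{lem:pd} holds for Lipschitz $\varphi$. Apply it to $h(r,\cdot,p(r,\cdot))$ and integrate in $r$. With a constant $c_0$ independent of $u$, we obtain
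\[
\Phi(u)-c_0=\E\int_0^T\Big(F(t,X^u_t,u_t)+p(t,X^u_t)\cdot b(t)u_t-h\big(t,X^u_t,p(t,X^u_t)\big)\Big)\dd t .
\]
The integrand is nonnegative, and it vanishes exactly when $u_t=\phi(t,X^u_t)$. The state equation with this Lipschitz feedback has a unique strong solution, which completes the proof.
\end{proof}

\section{Optimality of the Error Bound}

The next result concerns all control profiles, not only those selected by a potential. Together with Theorem~\ref{thm:main}, it shows that in the stated range, the worst case of $\inf_\cA\Gap$ has order exactly $\min\{\alpha_0,\alpha_0^2/(\mu s^2)\}$.

\begin{theorem}\label{thm:lower}
Let $\mu>0$, $s\in(0,1]$ and $\alpha\in(0,\mu]$. There is a two-player game satisfying (H.\ref{H1}) and (H.\ref{H2}) with constants $\mu$ and $s\le\min_iU_i$, such that $\alpha_0=\alpha$ and
\[
\Gap(u)\ge10^{-5}\min\Big\{\alpha,\frac{\alpha^2}{\mu s^2}\Big\}\qquad\text{for all }u\in\cA .
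\]
\end{theorem}

In the game below, each player has a phase on the unit circle. Player 1 wants the phases to agree and player 2 wants them to differ. In a first stage, each player can rotate her phase at almost no cost. In a second stage, she can react to the noise at a cost of order $s^2$. The payoffs are collected in a third stage.

\begin{proof}
Multiplying all costs by $\mu$, we may assume $\mu=1$. Put
\[
c=\frac{\alpha}{6\sqrt{10}},\qquad\delta=\frac15\min\Big\{1,\frac c{s^2}\Big\},\qquad\theta=\frac1\pi\sqrt{0.005\,c\delta}.
\]

\emph{The game.} Let $T=3$, $d=1$, $k=3$ and $\xi=0$, with no jumps. Write $a_i=(v_i,w_i)\in\R\times\R^2$ and identify $\R^2$ with $\mathbb C$; a dot still denotes the real inner product. With $\mathsf D$ the closed unit disc, let $A_1=[-2,2]\times\mathsf D$ and $A_2=[-1,1]\times\mathsf D$. The dynamics are
\[
\mathrm dX_{i,t}=\beta(t)\,(v_{i,t}\dd t+s\dd W^i_t),\qquad\beta=\mathbf 1_{[0,1)}+\theta\,\mathbf 1_{[1,2)},
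\]
with independent Brownian motions $W^1,W^2$. Let $p(x)=\exp(\mathrm ix/(\theta s))$ and $g_i=0$. For $a\in A$, set
\[
f_i(t,x,a)=\begin{cases}\frac12v_i^2+\frac12|w_i|^2,&t<2,\\[2pt]
\frac12v_i^2+\frac12|w_i-p(x_i)|^2+(-1)^ic\,w_1\cdot w_2,&t\ge2.\end{cases}
\]
To define $f_i$ outside $A$, expand the square and replace $w_i\cdot p(x_i)$ by $\iota(w_i)\cdot p(x_i)$, where $\iota$ is smooth, compactly supported and equal to the identity on $\mathsf D$. Then (H.\ref{H1}) holds. So does (H.\ref{H2}) with $\mu=1$, since the two interaction terms cancel in (H.\ref{H2})(2). We have $U_1=\sqrt{15}$ and $U_2=\sqrt6$. The only nonzero asymmetry constants are $c^{aa}_{12}=c^{aa}_{21}=2c$. Hence $\alpha_0=6\sqrt{10}\,c=\alpha$.

Fix $u=(u_1,u_2)\in\cA$ with $u_i=(v_i,w_i)$, and put $z_t=w_{2,t}-p(X_{2,2})$ for $t\ge2$. The interaction is zero-sum and the states are constant on $[2,3]$, so
\begin{equation}\label{eq:sum}
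J_1(u)+J_2(u)\ge\mathcal C\coloneqq\frac12\E\int_1^2v_{2,t}^2\dd t+\frac12\E\int_2^3|z_t|^2\dd t .
\end{equation}

\emph{The deviations.} For $y\in[-\pi,\pi]$ we define a deviation $u_i^y$ of each player, with resulting state $X^y_i$. On $[0,1)$ she plays $(\theta sy,0)$, and on $[2,3]$ she plays $(0,p(X^y_{i,2}))$. On $[1,2)$, player 2 plays $0$, while player 1 plays
\[
\big(v_{2,t}-s\delta\sin\Delta^y,\,0\big),\qquad\Delta^y\coloneqq\frac{X^y_{1,1}-X_{2,1}}{\theta s}=y+\Delta^0 .
\]
These controls are admissible, and the first stage costs at most $\pi^2\theta^2/2$. Let $\langle\cdot\rangle$ denote the average over $y\in[-\pi,\pi]$.

Since $p(X^y_{2,2})=\exp(\mathrm iy)\,p(X^0_{2,2})$, the interaction term of player 2 averages to zero. Thus
\begin{equation}\label{eq:dev2}
\langle J_2(u_1,u_2^y)\rangle\le\pi^2\theta^2/2 .
\end{equation}

For player 1, the second stage costs $\frac12\E\int_1^2v_{2,t}^2\dd t+s^2\delta^2/4$ on average. Let $G=(W^1_2-W^1_1)-(W^2_2-W^2_1)$, so that $\E\cos G=\exp(-1)$. We have
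\[
p(X^y_{1,2})=p(X_{2,2})\exp(\mathrm iG)\exp\big(\mathrm i(\Delta^y-\delta\sin\Delta^y)\big).
\]
By periodicity, $\langle p(X^y_{1,2})\rangle=\mathsf j\,p(X_{2,2})\exp(\mathrm iG)$, where
\[
\mathsf j=\frac1{2\pi}\int_{-\pi}^\pi\cos(y-\delta\sin y)\dd y=\frac\delta2-\frac{\delta^3}{16}+\cdots\in\Big[\frac{7\delta}{16},\frac\delta2\Big]
\]
is the Bessel function of order one at $\delta$. Writing $w_{2,t}=p(X_{2,2})+z_t$, the averaged interaction term of player 1 is at most
\[
-c\,\mathsf j\exp(-1)+c\,\mathsf j\,\E\int_2^3|z_t|\dd t\le-0.16\,c\delta+\frac12\E\int_2^3|z_t|^2\dd t+\frac{c^2\delta^2}8 .
\]
Therefore
\begin{equation}\label{eq:dev1}
\langle J_1(u_1^y,u_2)\rangle\le\mathcal C-0.16\,c\delta+\frac{s^2\delta^2}4+\frac{c^2\delta^2}8+\frac{\pi^2\theta^2}2 .
\end{equation}

\emph{Conclusion.} Subtract \eqref{eq:dev2} and \eqref{eq:dev1} from \eqref{eq:sum}. Since $s^2\delta\le c/5$ and $c\delta\le1/5$,
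\[
2\Gap(u)\ge(0.16-0.05-0.025-0.005)\,c\delta=0.08\,c\delta .
\]
Hence $\Gap(u)\ge0.008\min\{c,c^2/s^2\}\ge\frac{0.008}{360}\min\{\alpha,\alpha^2/s^2\}$, which proves the theorem.
\end{proof}

\begin{remark}\label{rem:alpha}
Theorem~\ref{thm:main} cannot be deduced from \eqref{eq:linear} with a better potential. In the game above, let each player use the zero control on $[0,2)$ and $(0,\pm(1,0))$ on $[2,3]$. Go around the four resulting profiles by unilateral deviations. The deviators' cost changes sum to $\pm8c$, while the changes of any functional sum to zero. So every $\alpha'$-potential function has $\alpha'\ge2c>\alpha_0/10$.

Theorem~\ref{thm:lower} also shows that the noise is needed. When $\mu s^2\le\alpha_0$, an error of order $\alpha_0$ cannot be avoided.
\end{remark}

\section{Application to Crowd Motion Games}

Consider the costs \eqref{eq:crowd} with an even kernel $K$ and the dynamics \eqref{eq:state}. Throughout this section we assume (H.\ref{H1})(1) and (H.\ref{H2})(1), and that each $\ell_i$ is continuous and $\mu$-strongly convex on $A_i$.

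Suppose first that $\ell_i$, $g_i$ and $K$ are $C^2$ with bounded second derivatives. Then (H.\ref{H1}) and (H.\ref{H2}) hold, and $\alpha_0\le TB^2U^2\|\nabla^2K\|_\infty\zeta_N$, with $B=\max_iB_i$, $U=\max_iU_i$ and $\zeta_N$ as in \eqref{eq:zeta}. If $s\le\min_iU_i$ and the constants $T,B,U,\|\nabla^2K\|_\infty,\mu,s$ do not depend on $N$, Theorem~\ref{thm:main} gives a Nash error of order $\zeta_N^2$. Each decay rate of $\zeta_N$ in \cite[Corollary 6.1]{GLZ} is thus squared. For instance, $O(N^{-1})$ becomes $O(N^{-2})$.

For bounded kernels, neither derivatives nor the size of the action sets need enter the estimate. We use the symmetrized potential of \cite{DHWZ}, here with open-loop controls. With $\bar q_{ij}=(q_{ij}+q_{ji})/2$, it is
\[
\Psi(u)=\E\bigg[\int_0^T\Big(\sum_i\ell_i(u_{i,t})+\frac1{N-1}\sum_{i<j}\bar q_{ij}K(X^u_{i,t}-X^u_{j,t})\Big)\dd t+\sum_ig_i(X^u_{i,T})\bigg].
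\]

\begin{theorem}\label{thm:crowd}
Suppose (H.\ref{H1})(1) and (H.\ref{H2})(1) hold, each $\ell_i$ is continuous and $\mu$-strongly convex on $A_i$, each $g_i$ is Borel with at most quadratic growth, and $K$ is bounded, even and Borel. Put $\omega_K=T(\sup K-\inf K)$.
\begin{enumerate}[(a)]
\item If $u\in\cA$ satisfies $\Psi(u)\le\inf_\cA\Psi+\varepsilon$, then
\[
\Gap(u)\le2\varepsilon+\frac{\omega_K^2\,\zeta_N^2}{16\,\mu s^2}.
\]
\item Fix symmetric weights $\bar q$, and suppose that $u^*$ minimizes $\Psi$. Let $q_{ij}=\bar q_{ij}+\vartheta_{ij}$, where $\vartheta_{ji}=-\vartheta_{ij}$ and the variables $(\vartheta_{ij})_{i<j}$, drawn before the game is played, are independent and centered with $|\vartheta_{ij}|\le\bar\vartheta$. Suppose $N-1\ge4\bar\vartheta^2\omega_K^2/(\mu s^2)^2$. For each $\delta\in(0,1)$, with probability at least $1-\delta$ over the weights,
\[
\Gap(u^*)\le\frac{4\,\bar\vartheta^2\omega_K^2}{\mu s^2}\cdot\frac{\log(2N/\delta)}{N-1}.
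\]
\end{enumerate}
\end{theorem}

\begin{proof}
The functional $\Psi$ has the form \eqref{eq:Psi}. Let $\bar K=\frac12(\sup K+\inf K)$ and define
\[
e^i(t,o)=\sum_{j\ne i}\frac{q_{ij}-q_{ji}}{2(N-1)}\big(K(x_{i,t}-x_{j,t})-\bar K\big),\qquad\Xi_i(o)=\int_0^Te^i(t,o)\dd t .
\]
Since $K$ is even, $J_i(u)-\Psi(u)-\E_{P^u}\Xi_i$ does not depend on $u_i$. For $u'=(u_i',u_{-i})$ we therefore have
\begin{equation}\label{eq:crowdregret}
J_i(u)-J_i(u')=\Gamma(u)-\Gamma(u')+\E_{P^u}\Xi_i-\E_{P^{u'}}\Xi_i .
\end{equation}

(a) Apply Proposition~\ref{prop:square} to $e^i$, with $\rho_0=\omega_K\zeta_N/4$ and $\rho_1=0$.

(b) We may assume $\bar\vartheta\,\omega_K>0$, since otherwise (a) applies. Put
\[
\tau=\mu s^2,\qquad P=P^{u^*},\qquad S_i=\frac{\E_P\Xi_i-\Xi_i}\tau,\qquad\mathsf v=\frac{\bar\vartheta^2\omega_K^2}{(N-1)\tau^2}\le\frac14 .
\]
By \eqref{eq:crowdregret} and the last assertion of Proposition~\ref{prop:convex}, every deviation $u'$ of player $i$ satisfies
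\begin{equation}\label{eq:DV}
J_i(u^*)-J_i(u')\le\tau\big(\E_{P^{u'}}S_i-\KL(P^{u'}|P)\big)\le\tau\log\E_P\exp(S_i).
\end{equation}

The law $P$ does not depend on $\vartheta$. For each path $o$, $S_i(o)$ is therefore a linear combination of the independent variables $(\vartheta_{ij})_{j\ne i}$, with nonrandom coefficients bounded by $\omega_K/((N-1)\tau)$. Hoeffding's lemma gives $\E_\vartheta\exp(\lambda S_i(o))\le\exp(\lambda^2\mathsf v/2)$ for all real $\lambda$. Integrating in $\lambda$ against the centered Gaussian law of variance $1/(2\mathsf v)$ yields
\[
\E_\vartheta\exp\big(S_i(o)^2/(4\mathsf v)\big)\le\sqrt2 .
\]
By Fubini's theorem, Markov's inequality and a union bound, with probability at least $1-\delta$ we have $\E_P\exp(S_i^2/(4\mathsf v))\le2N/\delta$ for all $i$. On this event, use $\exp(x)\le x+\exp(x^2)$, then $\E_PS_i=0$, and then Jensen's inequality with $4\mathsf v\le1$:
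\[
\E_P\exp(S_i)\le\E_P\exp(S_i^2)\le(2N/\delta)^{4\mathsf v}.
\]
Inserting this in \eqref{eq:DV} gives $\Gap(u^*)\le4\tau\mathsf v\log(2N/\delta)$, as claimed.
\end{proof}

\begin{remark}
The minimizer in (b) exists whenever the game with weights $\bar q$ satisfies the hypotheses of Proposition~\ref{prop:feedback}. That game has $\alpha_0=0$, so its functional $\Phi$ and $\Psi$ are both exact potentials and differ by a constant.

If the $\vartheta_{ij}$, $i<j$, are independent signs times $\bar\vartheta$, then $\zeta_N=2\bar\vartheta$ for all $N$, and the bounds that are linear in $\zeta_N$ do not tend to zero. With $\bar\vartheta,\omega_K,\mu,s$ fixed, part (b) gives an error $O(\log N/N)$ with probability at least $1-1/N$. The symmetric weights $\bar q_{ij}$ are unrestricted. They may be of order $N$, so that individual pairs of players interact with strength of order one.
\end{remark}

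\end{document}
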